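\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\h}{\bm{h}}
\newcommand{\bk}{\bm{k}}
\newcommand{\matern}{Mat\'ern}

\title{The Number of Integrals Needed to Compute Gaussian Likelihoods for Stationary Markov Random Field Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\cite{guinness2015} evaluate the exact likelihood of a stationary Gaussian Markov random field on $\Z^2$ after finding its covariances by numerical integration. We determine how far this step can be reduced. Suppose the neighborhood set consists of the lattice points of a centrally symmetric lattice polygon of area $A$. For generic coefficients, $A+1$ integrals give all of the covariances, at a constant number of arithmetic operations per lag. For the five-point set, and for every such set containing the eight nearest neighbors, we prove that these $A+1$ integrals are algebraically independent. We deduce a lower bound for these sets that holds with or without a nugget, whenever some observation is fully neighbored. A procedure that receives any $A$ data-independent numbers for free, and then performs $T$ arithmetic operations, square roots and comparisons, has worst-case error at least $\exp(-2^{c(T+1)})$ in the quadratic form of the likelihood. For lattice \matern\ models of integer smoothness the number of integrals is exactly two, and the error bound is sharp apart from the constant $c$. We also characterize the individual models with algebraic coefficients whose covariances are algebraic numbers.
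\end{abstract}

\section{Introduction}

Gaussian Markov random fields (GMRFs) are a standard model for measurements on a square grid, such as satellite images and field trials \citep{rue2005}. Let $Z(\bm{x})$, $\bm{x}\in\Z^2$, be a stationary GMRF with mean zero. We record $Y(\bm{x})=Z(\bm{x})+\varepsilon(\bm{x})$ at $n$ locations, where the nugget terms $\varepsilon(\bm{x})$ are independent $N(0,\sigma^2)$ errors and $\sigma^2\ge0$. The field is specified by real coefficients $\eta(\h)=\eta(-\h)$ that vanish outside a finite neighborhood set $S$. Write
\[
P(z,w)=\sum_{\h\in S}\eta(\h)z^{h_1}w^{h_2},
\]
and call $\eta$ \emph{valid} if $P>0$ on the torus $\T=\{|z|=|w|=1\}$. The covariances are then
\begin{equation}\label{cov}
K(\h)=\frac{1}{4\pi^2}\int_{[0,2\pi]^2}\frac{\exp(i\bm{\omega}'\h)}{P(e^{i\omega_1},e^{i\omega_2})}\,d\bm{\omega},
\end{equation}
normalized so that $\eta(\bm0)$ is the conditional precision of $Z(\bm{x})$ given the rest of the field. If $\Sigma$ is the covariance matrix of $Z$ at the observation locations, the loglikelihood of a data vector $\bm{y}$ is
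\[
-\frac n2\log(2\pi)-\frac12\log\det(\Sigma+\sigma^2I)-\frac12 q(\bm{y}),\qquad q(\bm{y})=\bm{y}'(\Sigma+\sigma^2I)^{-1}\bm{y}.
\]

Most entries of $\Sigma^{-1}$ on a large, nearly complete grid can be read from $\eta$. \cite{rue2005} exploit this to compute the likelihood without edge corrections, and \cite{guinness2015} extend the calculation to irregular domains and to models with a nugget. All of their steps are finite linear algebra except one, the evaluation of \eqref{cov}. Following \cite{besag1995}, they replace the integrals by Riemann sums, and they prove that the error decays faster than any power of the grid size. They identify the need for these covariances as a drawback of the method. It is natural to ask whether a better formula could remove the integration, and if not, how much of it must remain.

Answers are known in special cases. The covariances of nearest-neighbor models reduce to complete elliptic integrals \citep{morita1971,besag1981}; see \cite{guttmann2010} for a survey. More generally, the dimension of the \emph{linear} span of a family of Euler-type integrals is given by a volume or an Euler characteristic \citep{gkz1990,bitoun2019}. Such a count does not give a lower bound for algorithms, because an algorithm may also use nonlinear identities. To our knowledge, the number of integrals that a general GMRF requires has not been determined.

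We show that, for the usual neighborhood sets and generic coefficients, this number is one more than the area of the convex hull of $S$. The upper bound adapts the classical linear theory to the symmetry $\eta(\h)=\eta(-\h)$. Our main result is the matching lower bound. It applies to any data-independent functions of the parameters that one might tabulate in place of the covariances, and it persists in a quantitative form when a small error is allowed.

Section~\ref{count} states the upper and lower bounds, followed by a criterion for individual models. Section~\ref{application} applies the results to the lattice \matern\ family, and Section~\ref{discussion} discusses their scope. The proofs are in Appendix~\ref{proofs}.

\section{Counting the Integrals}\label{count}

Let $\Delta=-\Delta$ be a convex polygon with vertices in $\Z^2$ and area $A>0$, and let $S=\Delta\cap\Z^2$. Pick's formula shows that $A$ is an integer. We borrow the following term from \cite{guinness2015}.

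\medskip
\noindent{\bf Definition}: An observation location $\bm{x}$ is \emph{fully neighbored} if every point of $\bm{x}+S$ is observed.
\medskip

The calculations rest on two recurrences, which we give first.

\begin{lemma}\label{recur}
For every valid $\eta$ and every $\h\in\Z^2$,
\[
\sum_{\bk\in S}\eta(\bk)K(\h+\bk)=1\{\h=\bm0\},\qquad
\sum_{\bk\in S}(h_1k_2-h_2k_1)\,\eta(\bk)K(\h+\bk)=0 .
\]
\end{lemma}

The first is the familiar consequence of the Markov property. The second is an integration by parts identity, whose nearest-neighbor case is used in lattice field theory \citep{luscher1995}. Together they leave only finitely many covariances undetermined.

\begin{theorem}\label{upper}
There are lags $\h_0,\ldots,\h_A\in2\Delta\cap\Z^2$ and a nonzero polynomial $G(\eta)$ such that, for every valid $\eta$ with $G(\eta)\ne0$,
\begin{equation}\label{reduce}
K(\h)=c(\h)+\sum_{j=0}^A c_j(\h)K(\h_j)\qquad\text{for all }\h\in\Z^2 .
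\end{equation}
Here $c(\h)$ and $c_j(\h)$ are rational functions of $\eta$ with rational coefficients. Given $\eta$ and the numbers $K(\h_j)$, all covariances with $\|\h\|\le L$ can be computed in $O(L^2)$ arithmetic operations, with a constant depending only on $\Delta$. For every valid $\eta$, including the zeros of $G$, the covariances and the number $1$ span a space of dimension at most $A+2$ over the field $\Q(\eta)$.
\end{theorem}

The number of integrals therefore does not grow with the grid. Table~\ref{counts} lists some values.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
neighborhood set & free coefficients & integrals, $A+1$\\
\hline
five-point, $|h_1|+|h_2|\le1$ & 3 & 3\\
$3\times3$ square & 5 & 5\\
thirteen-point, $|h_1|+|h_2|\le2$ & 7 & 9\\
$5\times5$ square & 13 & 17\\
$(2r+1)\times(2r+1)$ square & $2r^2+2r+1$ & $4r^2+1$
\end{tabular}
\caption{Number of integrals that are necessary and sufficient for generic coefficients.}
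\label{counts}
\end{table}

\subsection{Lower Bounds}

The lower bounds assume the following condition, which holds in every row of Table~\ref{counts}:
\begin{equation}\label{cond}
S\text{ is the five-point set, or }S\text{ contains }(1,0),\ (0,1)\text{ and }(1,1).
\end{equation}
Write $P=p+t$, where $t=\eta(\bm0)$ and $p$ collects the other terms.

\begin{theorem}\label{independence}
Assume \eqref{cond}. For every real $p$ outside a proper algebraic subset, $K(\h_0),\ldots,K(\h_A)$ are algebraically independent over $\C(t)$ as functions of $t$. In particular, for almost every valid $\eta$, these $A+1$ numbers are algebraically independent over $\Q(\eta)$.
\end{theorem}

Thus every polynomial identity that holds among the covariances for all valid $\eta$ follows, over the rational functions of $\eta$, from Lemma~\ref{recur} and the symmetry $K(\h)=K(-\h)$. To turn this into a statement about algorithms, we let an algorithm choose its own integrals.

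\medskip
\noindent{\bf Definition}: A \emph{procedure with $k$ integrals and $T$ operations} receives the parameters, the data, and $k$ real numbers that may be arbitrary functions of the parameters. It may use any real constants. It performs at most $T$ steps, each of which is an addition, subtraction, multiplication, division, square root, or two-way branch on a comparison.
\medskip

The $k$ numbers need not be covariances, or even continuous functions. They may not depend on the data, since otherwise the likelihood itself could be supplied.

\begin{theorem}\label{lower}
Assume \eqref{cond}. Fix a finite set of observation locations, at least one of which is fully neighbored. Fix also $\sigma^2\ge0$ and a nonempty open set $\Theta$ of valid $\eta$. There is a constant $c$ such that the output $\widehat q$ of every procedure with at most $A$ integrals and $T$ operations satisfies
\[
\sup_{\eta\in\Theta,\ \|\bm{y}\|\le2}\ |\widehat q(\bm{y})-q(\bm{y})|\ \ge\ \exp\big(-2^{c(T+1)}\big).
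\]
\end{theorem}

With $A+1$ integrals, Theorem~\ref{upper} and Gaussian elimination give $q(\bm{y})$ and $\det(\Sigma+\sigma^2I)$ with no error whenever $G(\eta)\ne0$. The threshold in Theorem~\ref{lower} is therefore exact. In particular, no edge correction built from $\eta$ by finitely many of the listed operations reproduces $\Sigma^{-1}$ on an open set of parameters.

\subsection{Individual Models}

The preceding results say nothing about whether a particular model, such as one with rational coefficients, needs any integral at all. Some models need none, and these can be described completely. For an irreducible factor $Q$ of $P$ in $\C[z^{\pm1},w^{\pm1}]$, let $C_Q$ be the compact Riemann surface of the curve $Q=0$. Let $\gamma_Q$ be the cycle on $C_Q$ formed by the points with $|z|=1$ and $|w|<1$, oriented by increasing $\arg z$.

\begin{theorem}\label{individual}
Let $\eta$ be valid, with any finite support, and let its values be algebraic numbers. The covariances are all algebraic if and only if $\gamma_Q$ is homologous to zero in $C_Q$ for every irreducible factor $Q$ of $P$. In that case
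\[
P(z,w)=R(z,w)\,R(1/z,1/w)
\]
for a real Laurent polynomial $R$, and the two factors are coprime. In particular, if $P$ is nonconstant and is a power of an irreducible polynomial, then some covariance is transcendental.
\end{theorem}

Within this class, then, only finite simultaneous autoregressions in the sense of \cite{whittle1954} can have algebraic covariances. The criterion holds, for example, when $R$ is a polynomial with no zeros in $\{|z|\le1,|w|\le1\}$. Each $\gamma_Q$ is then either empty or the whole boundary of $\{|z|<1\}$.

\section{Application to Lattice \matern\ Models}\label{application}

The simulations and data analysis of \cite{guinness2015} use the family
\begin{equation}\label{matern}
P=\tau^2\big(t-z-z^{-1}-w-w^{-1}\big)^{\nu+1},\qquad t=\kappa^2+4,
\end{equation}
with $\tau,\kappa>0$ and $\nu=0,1,2,\ldots$; see \cite{lindgren2011}. In this family $t$ denotes $\kappa^2+4$, and $S=\{|h_1|+|h_2|\le\nu+1\}$. The models are far from generic, and their count is smaller. Let $\mathsf K$ and $\mathsf E$ be the complete elliptic integrals of the first and second kinds with modulus $4/t$.

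\begin{proposition}\label{maternprop}
Fix $\nu$ in \eqref{matern}.
\begin{enumerate}
\item[(a)] Every $\tau^2K(\h)$ is a linear combination of $1$, $\mathsf K/\pi$ and $\mathsf E/\pi$ with coefficients in $\Q(t)$.
\item[(b)] For all algebraic $\tau,\kappa>0$, the covariances generate a field of transcendence degree exactly two over $\Q$.
\item[(c)] Fix $\tau$, $\sigma^2\ge0$, a compact interval of positive values of $\kappa$ with nonempty interior, and observation locations as in Theorem~\ref{lower}. Every procedure with at most one integral and $T$ operations has worst-case error at least $\exp(-2^{c(T+1)})$ in $q(\bm{y})$, over this interval and $\|\bm{y}\|\le2$. For large $T$, a procedure with no integrals has error at most $\exp(-2^{c'T})$. The constants $c,c'>0$ do not depend on $T$.
\end{enumerate}
\end{proposition}

Part (a) and the upper bound in (c) are classical \citep{morita1971,besag1981,borwein1987}, and (b) follows from a theorem of \cite{chudnovsky1984}. Part (b) covers the values $\kappa=1/5$, $1/10$ and $1/20$ used in the simulations. By (c), the superpolynomial convergence of the Riemann sums can be improved for this family to doubly exponential convergence in the number of operations, and no further.

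\section{Discussion}\label{discussion}

The integration step in the exact likelihood can generically be reduced from one integral per lag to $A+1$ integrals in total. Under \eqref{cond} it cannot be reduced again. This gives a precise form to the observation of \cite{guinness2015} that their calculation is exact in the same sense as one that calls a special function: the number of such calls is determined by the area of the neighborhood.

The results concern exact arithmetic. We have not analyzed the recurrences under rounding, and running them outward may amplify errors, since the covariances are a decaying solution. The bound of Theorem~\ref{lower} is very small for moderate $T$, so it does not conflict with the high accuracy observed for Riemann sums. We have shown that its dependence on $T$ is sharp only for the \matern\ family. Exponentials and Bessel functions are not among our free operations. Finally, other constrained families, such as those with the full symmetry of the square, may need fewer integrals, and we have not determined their counts.

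\appendix

\section{Proofs}\label{proofs}

Write $e_{\h}=z^{h_1}w^{h_2}$ and $g_{\h}=e_{\h}+e_{-\h}$. Let $\av$ denote the average over $\T$, so that $K(\h)=\av(e_{\h}/P)=\frac12\av(g_{\h}/P)$. Let $X=(\C\setminus0)^2$ and $\iota(z,w)=(1/z,1/w)$.

\begin{proof}[Proof of Lemma~\ref{recur}]
The first sum is $\av(e_{\h}P/P)$. For the second, the operator $D=h_1\partial/\partial\omega_2-h_2\partial/\partial\omega_1$ annihilates $e_{\h}$. Hence $0=\av(D(e_{\h}\log P))=\av(e_{\h}\,DP/P)$, and $DP=i\sum_{\bk}(h_1k_2-h_2k_1)\eta(\bk)e_{\bk}$.
\end{proof}

\subsection{The Curve $P=0$}\label{curve}

Here the coefficients may be complex. Consider an edge of $\Delta$ with primitive outer normal $\bm{n}$, and put $d=\max_{\bk\in S}\bm{n}'\bk\ge1$. Choose monomial coordinates $u,v$ on $X$ in which the exponent of $v$ in $e_{\h}$ is $\bm{n}'\h$. Then
\begin{equation}\label{edge}
P=v^dE(u)+\text{terms of lower degree in }v .
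\end{equation}
Call $P$ \emph{nondegenerate} if
\begin{enumerate}
\item[(i)] its coefficients at the vertices are nonzero, and the nonzero roots of each $E$ are simple;
\item[(ii)] $P$, $zP_z$ and $wP_w$ have no common zero in $X$.
\end{enumerate}
Condition (i) holds generically, because no edge contains both $\bk$ and $-\bk$. For fixed $p$, condition (ii) excludes finitely many $t$.

Let $I_\Delta$ and $B_\Delta$ count the interior and boundary lattice points of $\Delta$, so that $A=I_\Delta+B_\Delta/2-1$. For nondegenerate $P$, the curve $C=\{P=0\}\subset X$ is smooth and connected, with genus $I_\Delta$ and $B_\Delta$ punctures \citep{khovanskii1978}. There is one puncture for each nonzero root of each $E$, and $1/v$ is a local coordinate there. The form
\[
\phi=\frac{dz}{z\cdot wP_w}=-\frac{dw}{w\cdot zP_z}
\]
has no zeros or poles on $C$. By \eqref{edge}, it vanishes to order $d-1$ at a puncture. It is also invariant under $\iota$.

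The fixed points of $\iota$ are critical points of $P$, so by (ii) $\iota$ acts freely on $C$. Since $C$ has Euler characteristic $-2A$, we obtain
\begin{equation}\label{dims}
\dim H^1(C;\C)=2A+1,\qquad \dim H^1(C;\C)^+=\dim H^1(C/\iota;\C)=A+1,
\end{equation}
where $+$ denotes the $\iota$-invariant part.

\subsection{Proof of Theorem~\ref{upper}}

\emph{Reduction to $A+1$ lags.} Take the free coefficients to be algebraically independent complex numbers, so that identities over $\Q(\eta)$ are identities of rational functions. Let $\mathcal R=\Q(\eta)[z^{\pm1},w^{\pm1}]$, and put
\[
\{b,P\}=zb_z\cdot wP_w-wb_w\cdot zP_z,\qquad \mathcal N=\{aP+\{b,P\}:a,b\in\mathcal R\}.
\]
On $C$ we have $db=\{b,P\}\phi$. Thus $g\mapsto g\phi$ identifies $(\mathcal R/\mathcal N)\otimes\C$ with the regular forms on $C$ modulo exact forms. As $C$ is affine, this space is $H^1(C;\C)$.

We claim that the forms $g\phi$ with $g$ supported in $2\Delta$ span it. Such a form is zero exactly when $g=aP$ with $a$ supported in $\Delta$. These forms therefore make up a space of dimension
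\[
\#(2\Delta\cap\Z^2)-\#(\Delta\cap\Z^2)=3A+B_\Delta/2 .
\]
They have poles of order at most $d+1$, so an exact one is the differential of a function with poles of order at most $d$. The sum of $d$ over all punctures is $2A>2I_\Delta-2$. By Riemann--Roch, the exact forms in our space have dimension at most $2A-I_\Delta$. The image in cohomology thus has dimension at least $A+I_\Delta+B_\Delta/2=2A+1$, which proves the claim.

Taking invariant parts and using \eqref{dims}, we find lags $\h_0,\ldots,\h_A\in2\Delta$ such that
\begin{equation}\label{congruence}
g_{\h}\equiv\sum_{j=0}^Ac_j(\h)g_{\h_j}\pmod{\mathcal N}\qquad\text{for all }\h.
\end{equation}
Lemma~\ref{recur} says that $\av((aP+\{b,P\})/P)=\av(a)$ for valid $\eta$. So \eqref{congruence} gives \eqref{reduce} at each valid $\eta$ at which its denominators are nonzero.

\medskip
\emph{Cost.} We show that for large $\|\h\|$, $K(\h)$ is a combination of $O(1)$ covariances at shorter lags. All implied constants depend only on $\Delta$.

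Let $\bm{a}$ be a vertex that maximizes $\h'\bm{a}$. The first recurrence at $\h-\bm{a}$ expresses $K(\h)$ through the lags $\h-(\bm{a}-\bk)$, $\bk\in S\setminus\{\bm{a}\}$. These are all shorter unless $\h'(\bm{a}-\bk)=O(1)$ for some $\bk$. In that case, write $\bm{a}-\bk$ as a nonnegative combination of the two edge vectors at $\bm{a}$. Both have nonnegative inner product with $\h$, so one of the two inner products is $O(1)$. Hence $\h=\lambda\bm{n}+O(1)$, where $\bm{n}$ is the outer normal of that edge and $\lambda$ is large and positive.

Use the coordinates of \eqref{edge} for this edge, and write $e_{\h}=u^lv^{m+d}$, where $m>0$. By (i), there are fixed Laurent polynomials $\alpha(u)$ and $\beta(u)$ with $\alpha E+\beta uE'=1$. For any $\psi(u)$,
\[
\{\psi v^m,P\}=\pm\big(d\,u\psi'E-m\,\psi\,uE'\big)v^{m+d}+\text{lower terms in }v .
\]
Take $\psi=-u^l\beta/m$. Then $(u^l\alpha-d\,u\psi')v^mP\pm\{\psi v^m,P\}$ belongs to $\mathcal N$ and has leading term $e_{\h}$. Its other $O(1)$ terms have exponents $\h+\bm{\xi}$ with $\bm{\xi}=O(1)$ and $\bm{n}'\bm{\xi}\le-1$. These satisfy $\|\h+\bm{\xi}\|^2\le\|\h\|^2-2\lambda+O(1)<\|\h\|^2$. The coefficients cost $O(1)$ operations.

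We use \eqref{congruence} for the finitely many remaining lags, among which we include those in $2\Delta$, and we process the other lags in order of length. This costs $O(L^2)$ operations. Apart from nonzero integers, only finitely many denominators occur. Let $G$ be their product, multiplied by a nonzero polynomial that vanishes at every degenerate $P$. For later use, note that the forms $g_{\h_j}\phi$ are a basis of $H^1(C;\C)^+$ whenever $G(\eta)\ne0$.

\medskip
\emph{Exceptional coefficients.} Given any valid $\eta$, choose a rational direction $\zeta$ such that $G(\eta+s\zeta)$ is not identically zero in $s$. By \eqref{reduce}, any $A+3$ of the functions $1$ and $K(\h)$ satisfy a nontrivial linear relation along this line, with coefficients in $\Q(\eta)[s]$. Divide out the common power of $s$ and let $s\to0$. This gives a nontrivial relation at $\eta$. \qed

\subsection{Proof of Theorem~\ref{independence}}

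We show that a relation among the covariances forces a relation among the integrals of $A+1$ forms over one cycle, and that monodromy moves this cycle through a Zariski dense set. The last step uses the following lemma, a variant of standard arguments on groups generated by transvections \citep{deligne1980,janssen1983}.

\begin{lemma}\label{dense}
Let $V$ be a complex vector space with an alternating form $x\cdot y$, spanned by $\delta_1,\ldots,\delta_m$, where $m\ge2$. Suppose the graph that joins $i$ and $j$ when $\delta_i\cdot\delta_j\ne0$ is connected. Let $M$ be generated by the maps $T_ix=x+a_i(x\cdot\delta_i)\delta_i$, with $a_i\ne0$. Then the orbit $M\delta_1$ is Zariski dense in $V$.
\end{lemma}

\begin{proof}
The Zariski closure of $M$ contains the maps $x\mapsto x+s(x\cdot\delta_i)\delta_i$ for all $s\in\C$, and so it is connected. The closure $Y$ of the orbit is therefore irreducible and stable under these maps.

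Call $i$ good if $x\cdot\delta_i$ is not identically zero on $Y$. If $i$ is good, then $x+\C\delta_i\subset Y$ for a dense set of $x\in Y$, so $Y+\C\delta_i=Y$. It follows that every neighbor of a good index is good. The neighbors of $1$ are good because $\delta_1\in Y$. Hence every index is good, and $Y=Y+V=V$.
\end{proof}

\emph{Step 1: critical points.} Let $p$ range over the complex symmetric Laurent polynomials supported in $S\setminus\{\bm0\}$. The four points $(\pm1,\pm1)$ are always critical for $p$. Call them \emph{special}, and call the other critical points in $X$ \emph{ordinary}. We claim that there is a nonempty Zariski open set $U$ of $p$ on which
\begin{itemize}
\item condition (i) holds, and $G(p+t)$ is not identically zero in $t$;
\item every critical point has nonsingular Hessian;
\item distinct $\iota$-orbits of critical points have distinct critical values;
\item the ordinary critical points, if there are any, form a connected finite covering of $U$.
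\end{itemize}

In complex coordinates $\bm{\omega}$ we have $\nabla p=-\sum_{\bk}\eta(\bk)\bk\sin(\bm{\omega}'\bk)$. For the five-point set there are generically no ordinary points. For the other sets, at least two of $\sin\omega_1$, $\sin\omega_2$ and $\sin(\omega_1+\omega_2)$ are nonzero away from the special points. There the linear map $p\mapsto\nabla p(\bm{\omega})$ is onto $\C^2$. The pairs consisting of $p$ and an ordinary critical point thus form a vector bundle over $X$ minus four points. This is a smooth irreducible variety of the same dimension as the space of $p$. By Sard's theorem, its projection to that space is an unramified finite covering over a Zariski open set, and irreducibility makes the covering connected. Being unramified is equivalent to having nonsingular Hessians. The Hessians at the special points are generically nonsingular, as nearest-neighbor examples show.

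The derivative of a critical value with respect to the coefficients of $p$ is given by the numbers $\cos(\bm{\omega}'\bk)$, $\bk\in S$. The functions $\cos\omega_1$, $\cos\omega_2$ and $\cos(\omega_1+\omega_2)$ separate $\iota$-orbits, and the first two already separate the special points. Distinct orbits therefore have distinct values generically, and the claim follows. After shrinking $U$, we may assume it is invariant under $z\mapsto-z$ and $w\mapsto-w$.

\medskip
\emph{Step 2: vanishing cycles.} Let $p\in U$ and $C_s=\{p=s\}$. The polynomials $E$ in \eqref{edge} do not involve $s$ and have simple roots. By the implicit function theorem, the completed curves form a proper family in which the punctures are disjoint smooth sections. So the family $C_s$ is topologically locally trivial in $(p,s)$ away from critical values, and Picard--Lefschetz theory applies \citep[Chapters 1 and 2]{agv1988}.

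We use two statements of that theory. Join a noncritical value $s$ to the critical values by paths that meet only at $s$. First, the vanishing cycles along these paths span the kernel of $H_1(C_s)\to H_1(X)$. Second, the loop around a critical value acts by $x\mapsto x\pm\sum(x\cdot\delta)\delta$. Here $x\cdot\delta$ is the intersection number, and the sum is over the vanishing cycles for that value.

Let $V=H_1(C_s;\C)^+$. For each orbit $o$ of critical points, put $\bar\delta_o=\delta+\iota\delta$, where $\delta$ vanishes at a point of $o$. At a special point $\iota$ rotates $\delta$, so that $\iota\delta=\delta$. At an ordinary pair, $\delta$ and $\iota\delta$ are the two vanishing cycles. The loop for $o$ therefore acts on $V$ by
\[
x\mapsto x+a_o(x\cdot\bar\delta_o)\bar\delta_o,\qquad a_o\in\{\pm\tfrac14,\pm\tfrac12\}.
\]
These maps generate the monodromy group $M$ of the family in $s$. Since $\iota$ acts as $-1$ on $H_1(X;\C)$, the space $V$ maps to zero there and lies in the span of the vanishing cycles. Applying $1+\iota$ shows that the $\bar\delta_o$ span $V$.

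\medskip
\emph{Step 3: the intersection graph is connected.} Call two orbits \emph{linked} if their cycles $\bar\delta$ have nonzero intersection number for some choice of paths. Changing a path replaces $\bar\delta_o$ by an element of $\pm M\bar\delta_o$. The spans of different components of the graph in Lemma~\ref{dense} are $M$-invariant and mutually orthogonal. Hence linked orbits lie in the same component. Being linked is also preserved as $p$ moves continuously in $U$.

Links can be seen on the real torus. Suppose $p\in U$ is real. Let its minimum $s_0$ on $\T$ be attained at the orbit $o$, and suppose its next critical value $s_1$ on $\T$ is attained at a special saddle point $o'$. We show that $o$ and $o'$ are linked.

For $s_0<s<s_1$, let $\lambda_s$ be the oriented boundary of $\{p\le s\}\subset\T$. This is an $\iota$-invariant cycle in $C_s$, and near $s_0$ it is a nonzero multiple of $\bar\delta_o$. It avoids the critical points outside $\T$. So these cycles are transported into one another along the interval, with small detours around the values of any such points.

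Near $o'$, choose real analytic coordinates with $p=s_1+a^2-b^2$ and $\iota(a,b)=(-a,-b)$. For $s=s_1-\epsilon$, the vanishing cycle $\delta'$ consists of the points of $C_s$ with $a$ imaginary and $b$ real. It meets $\lambda_s$ transversally, and only at $(0,\pm\sqrt\epsilon)$. The map $\iota$ exchanges these two points and preserves the orientations of $\lambda_s$, $\delta'$ and $C_s$. The two intersections thus have the same sign, and $\lambda_s\cdot\delta'=\pm2$.

For the five-point set, take $p=-a\cos\omega_1-b\cos\omega_2$ with generic $a,b>0$. The cases $a<b$ and $a>b$ link $\bm{\omega}=(0,0)$ to $(\pi,0)$ and to $(0,\pi)$. The sign changes of $z$ and $w$ link $(\pi,\pi)$ to the same two points. As $U$ is connected, the graph is connected for every $p\in U$.

For the other sets, consider $\cos\omega_1+\cos\omega_2+\cos(\omega_1+\omega_2)$. It has six critical points on $\T$, all with nonsingular Hessian. They are the minima $\pm(2\pi/3,2\pi/3)$ with value $-3/2$, three special saddles with value $-1$, and a maximum. For a nearby real $p\in U$, an ordinary orbit is therefore linked to a special point. Continuation in $U$ fixes each special point and is transitive on ordinary points, by Step 1. So for every $p\in U$, every ordinary orbit is linked to that special point. The sign changes of $z$ and $w$ then link every ordinary orbit to all four special points. The graph is again connected.

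\medskip
\emph{Step 4: from covariances to cycles.} Fix a real $p\in U$, with minimum $s_0$ on $\T$. For $s$ slightly above $s_0$, define $\lambda_s$ as in Step 3. By Lemma~\ref{dense}, the orbit $M\lambda_s$ is Zariski dense in $V$.

On $\T$, the form $\phi$ is, up to sign, the area form divided by $dp$. Integrating over level sets in a neighborhood of the minima, we obtain
\[
K(\h_j)=\int_{s_0}^{s_0+\epsilon}\frac{\rho_j(s)}{s+t}\,ds+H_j(t),\qquad
\rho_j(s)=\pm\frac1{8\pi^2}\int_{\lambda_s}g_{\h_j}\phi ,
\]
where $H_j$ is holomorphic near $t=-s_0$ and the sign does not depend on $j$. In polar Morse coordinates, $\rho_j$ is an even analytic function of the radius $\sqrt{s-s_0}$, so it is holomorphic near $s_0$. Consequently
\[
K(\h_j)=-\rho_j(-t)\log(t+s_0)+\text{a function holomorphic near }t=-s_0 .
\]

Suppose that $F(t,K(\h_0),\ldots,K(\h_A))\equiv0$ for a nonzero polynomial $F$. Continuing $k$ times around $-s_0$ replaces $K(\h_j)$ by $K(\h_j)-2\pi ik\rho_j(-t)$. The relation holds for every integer $k$, so every coefficient in $k$ vanishes. The top coefficient gives
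\[
F^*(-s,\rho_0(s),\ldots,\rho_A(s))\equiv0,
\]
where $F^*\ne0$ is the homogeneous part of $F$ of highest degree in its last $A+1$ arguments. Continuation along loops in $s$ gives the same relation with $\lambda_s$ replaced by any element of $M\lambda_s$.

Now fix $s$ with $F^*(-s,\cdot)\ne0$ and $G(p-s)\ne0$. The integrals of the forms $g_{\h_j}\phi$ are then linear coordinates on $V$. We have found a nonzero polynomial on $V$ that vanishes on a Zariski dense set, which is a contradiction. This proves the first statement.

It follows that each nonzero polynomial in $\eta$ and the $K(\h_j)$ with rational coefficients is a nonzero analytic function on the convex set of valid $\eta$. There are countably many such polynomials, and each vanishes on a null set. This proves the second statement. \qed

\subsection{Proof of Theorem~\ref{lower}}

The next lemma makes algebraic independence quantitative. Its first half follows an approach of \cite{comte2018}, and its second half is a degree argument in the manner of \cite{kung1973}.

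\begin{lemma}\label{quant}
Let $\bm{f}=(f_1,\ldots,f_m)$ be holomorphic on a domain that contains $0$ and a compact real interval $J$ of positive length. Suppose the $f_j$ have integer Taylor coefficients at $0$ and are algebraically independent over $\C(s)$. Suppose also that the $\C(s)$-span of $1,f_1,\ldots,f_m$ is closed under differentiation. Then there is a constant $c$ such that every procedure with parameter $s$, fewer than $m$ integrals and $T$ operations approximates $\bm{f}$ on $J$ with uniform error at least $\exp(-2^{c(T+1)})$.
\end{lemma}

\begin{proof}
Constants below depend only on $\bm{f}$ and $J$. We use the multiplicity estimate for linear differential systems \citep[see also][Chapter 10]{bertrand1985,nesterenko2001}. Under our hypotheses, it gives a constant $c_1$ such that $F(s,\bm{f}(s))$ vanishes at $0$ to order at most $\mu=\lceil(D+2)^{c_1}\rceil$, for every nonzero polynomial $F$ of degree at most $D$.

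Normalize $F$ so that its largest coefficient has modulus one. There are $N\le(D+1)^{m+1}$ monomials of degree at most $D$ in $(s,\bm{f})$. Their Taylor coefficients of orders $0,\ldots,\mu$ form an integer matrix, which has rank $N$ by the multiplicity estimate. Its entries are at most $c_2^{D+\mu}$ by Cauchy's inequality.

Apply Cramer's rule to a nonsingular $N\times N$ submatrix, whose determinant is at least one in modulus. It shows that some Taylor coefficient of $F(s,\bm{f}(s))$ of order at most $\mu$ has modulus at least $\exp(-(D+2)^{c_3})$. A bound of the same form then holds for the maximum over a fixed small circle about $0$. On a fixed relatively compact subdomain containing $J$ and the disc, we have $|F(s,\bm{f}(s))|\le Nc_4^D$. The two-constants theorem bounds the maximum over the circle by a fixed weighted geometric mean of this quantity and the maximum over $J$. Hence
\begin{equation}\label{small}
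\max_{s\in J}|F(s,\bm{f}(s))|\ge\exp\big(-(D+2)^{c_5}\big).
\end{equation}

Now consider a procedure with $k<m$ integrals, and fix one of its at most $2^T$ branches. Treat $s$, the $k$ supplied numbers, the intermediate results and the outputs as variables. Write each division as an inversion followed by a multiplication. The branch then gives $O(T+1)$ equations of the forms $v=a\pm b$, $v=ab$, $va=1$ and $v^2=a$, each with finitely many solutions in the new variable $v$. They define an algebraic set of dimension at most $k+1\le m$.

By the B\'ezout inequality, the degrees of its components sum to at most $2^{O(T+1)}$, and linear projection does not increase this sum \citep{heintz1983}. Its projection to $s$ and the outputs, in $\C^{m+1}$, therefore lies in a hypersurface of degree $2^{O(T+1)}$. Multiplying over the branches gives a normalized polynomial $F$ of degree $D\le2^{O(T+1)}$ such that $F(s,\widehat{\bm{f}}(s))=0$ for all $s\in J$, where $\widehat{\bm{f}}$ is the output.

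If the error is at most $\epsilon\le1$, the mean value theorem gives $|F(s,\bm{f}(s))|\le c_6^{D+1}\epsilon$ on $J$. Comparison with \eqref{small} completes the proof.
\end{proof}

To prove the theorem, choose $p\in U$ with rational coefficients and a compact interval of $t$ such that the segment $p+t$ lies in $\Theta$. These values of $t$ are positive, since $\av(p)=0$. Let $b$ be a common denominator for $p$, and put $t=1/(bs)$. The functions
\[
K(\h_j)=bs\,\av\big(e_{\h_j}/(1+sbp)\big)
\]
have integer Taylor coefficients in $s$. They are holomorphic outside two real rays, on a domain that contains $0$ and our segment. They are algebraically independent by Theorem~\ref{independence}.

For closure under differentiation, use (ii) over $\C(t)$ to write $e_{\h}=a_0P+a_1zP_z+a_2wP_w$. Integration by parts gives
\[
-\frac{d}{dt}K(\h)=\av(e_{\h}/P^2)=\av\big((a_0+z\partial_za_1+w\partial_wa_2)/P\big),
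\]
and \eqref{reduce} applies to the right side. So Lemma~\ref{quant} holds with $m=A+1$.

Suppose a procedure with at most $A$ integrals computes $q$ within $\epsilon$. Run it, with the same supplied numbers, at the coordinate vectors and at their pairwise sums. Polarization gives every entry of $(\Sigma+\sigma^2I)^{-1}$ within $3\epsilon/2$. These matrices are uniformly positive definite on the segment. Thus, for $\epsilon$ below a fixed threshold, Gaussian elimination gives $\Sigma$ within $O(\epsilon)$.

A lattice polygon has a triangulation by lattice triangles of area $1/2$, which implies $2\Delta\cap\Z^2=S+S=S-S$. Since some location is fully neighbored, every $K(\h_j)$ is an entry of $\Sigma$. We have therefore approximated all $A+1$ of them within $O(\epsilon)$, using at most $A$ integrals and $O(T+1)$ operations. The constants depend on the observation locations. Lemma~\ref{quant} gives the stated bound. If $\epsilon$ exceeds the threshold, the bound holds after enlarging $c$. \qed

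\subsection{Proof of Theorem~\ref{individual}}

The irreducible factors of $P$ may be taken to have algebraic coefficients. Let $P_1$ be either $P$ or one of these factors, and let $g$ be a Laurent polynomial with algebraic coefficients. Write $\av(g/P_1)$ as a double contour integral. Move the $z$ contour to a nearby circle that avoids the finitely many singular values of $z$, and evaluate the $w$ integral by residues. The residue at $w=0$ is rational in $z$, so it contributes an algebraic number $\beta_0$. The other residues give
\begin{equation}\label{residue}
\av(g/P_1)=\beta_0+\sum_{Q\mid P_1}\frac1{2\pi i}\int_{\tilde\gamma_Q}\psi_Q .
\end{equation}
Here $\tilde\gamma_Q$ is homologous to $\gamma_Q$ in $C_Q$, and $\psi_Q$ is a meromorphic form defined over $\overline\Q$. If $P_1=Q$, then $\psi_Q=g\,dz/(zwQ_w)$.

If every $\gamma_Q$ bounds, each integral in \eqref{residue} is $2\pi i$ times an integer combination of residues. All covariances are then algebraic.

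Conversely, suppose that some $\gamma_Q$ does not bound. Then some holomorphic form $\psi$ on $C_Q$, defined over $\overline\Q$, has nonzero integral over it. By the classical description of holomorphic forms through adjoint polynomials, $\psi=g\,dz/(zwQ_w)$ for a Laurent polynomial $g$ over $\overline\Q$. Now $\av(g/Q)=\av((gP/Q)/P)$ is a combination of covariances with algebraic coefficients. If these were all algebraic, \eqref{residue} would give $\int_{\gamma_Q}\psi=2\pi i\beta$ with $\beta$ algebraic and nonzero.

We exclude this with the analytic subgroup theorem \citep{wustholz1989,huber2022}. It concerns a connected commutative algebraic group over $\overline\Q$ and a point $u$ of its complex Lie algebra whose exponential is algebraic. It states that the smallest subspace defined over $\overline\Q$ that contains $u$ is the Lie algebra of an algebraic subgroup $H$.

Take the product of the Jacobian of $C_Q$ with the multiplicative group $\mathbb G_m$, and let $u$ consist of the period vector of $\gamma_Q$ and $2\pi i$. The group $H$ projects onto $\mathbb G_m$. It must contain $\{0\}\times\mathbb G_m$, since otherwise it would be complete, and a complete group has no such projection. But the linear form $(x,y)\mapsto\psi(x)-\beta y$ is defined over $\overline\Q$, vanishes at $u$, and does not vanish at $(0,1)$. This contradiction proves the criterion.

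For the factorization, let $j$ be either $\iota$ or the map $(z,w)\mapsto(1/\bar z,1/\bar w)$. Suppose that $j$ preserves the curve $Q=0$. Then $z$ is nonconstant on $C_Q$, as otherwise $Q$ would vanish on $\T$. The set $\{|z|=1\}\subset C_Q$ is the disjoint union of $\gamma_Q$ and $j\gamma_Q$.

If $\gamma_Q$ bounded, there would be a locally constant integer function $\chi$ on its complement that jumps by one across it. The function
\[
\chi+\chi\circ j+1\{|z|<1\}
\]
would have only even jumps, so its parity would be constant. Yet composing it with $j$ changes its parity. Hence $\gamma_Q$ does not bound.

When the covariances are algebraic, no factor is therefore fixed by either choice of $j$. The four-element group generated by $\iota$ and complex conjugation permutes the factors of $P$ and preserves their multiplicities. From each orbit select one factor, together with its complex conjugate if that is different. Let $R$ be the product of the selected factors, with multiplicities, scaled to be real. Then $R$ and $R\circ\iota$ are coprime, and their product is $P$ up to a monomial factor. Positivity on $\T$ makes that factor a positive constant, which we absorb into $R$. The last assertion follows, since a power of an irreducible polynomial has no such factorization. \qed

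\subsection{Proof of Proposition~\ref{maternprop}}

We may take $\tau=1$. Write $K_\nu$ for the covariance function. The classical evaluations are
\begin{equation}\label{elliptic}
K_0(0,0)=\frac{2\mathsf K}{\pi t},\qquad
K_0(1,1)=\frac{(t^2-8)\mathsf K-t^2\mathsf E}{4\pi t}.
\end{equation}
The function $K_0$ has the symmetries of the square, and $K_0(1,0)=(tK_0(0,0)-1)/4$. For $a,b\ge1$, Lemma~\ref{recur} reads
\begin{align*}
K_0(a+1,b)+K_0(a,b+1)&=tK_0(a,b)-K_0(a-1,b)-K_0(a,b-1),\\
aK_0(a,b+1)-bK_0(a+1,b)&=aK_0(a,b-1)-bK_0(a-1,b).
\end{align*}
This system has determinant $a+b\ne0$. The first recurrence at $(a,0)$ supplies the values on the axes. Induction on $a+b$ now proves (a) for $\nu=0$. For general $\nu$, use $K_\nu=(-1)^\nu\partial_t^\nu K_0/\nu!$ and Legendre's formulas for the derivatives of $\mathsf K$ and $\mathsf E$. The coefficients have no poles for $t>4$.

In the other direction, $K_0$ is the convolution of $K_\nu$ with the coefficients of $(t-z-z^{-1}-w-w^{-1})^\nu$. The two numbers in \eqref{elliptic} are thus combinations, with coefficients in $\Z[t]$, of values $K_\nu(\h)$ with $|h_1|+|h_2|\le\nu+2$. These lags lie in $S-S$.

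\cite{chudnovsky1984} proved that $\mathsf K/\pi$ and $\mathsf E/\pi$ are algebraically independent for every algebraic modulus in $(0,1)$. Together with (a), this proves (b).

The functions in \eqref{elliptic} have integer Taylor coefficients in $s=1/t$, and their span with $1$ is closed under differentiation. An algebraic relation between them over $\C(s)$ would give one over $\Q(s)$, since the Taylor coefficients are rational. At a suitable rational $s$, this would contradict Chudnovsky's theorem. Hence Lemma~\ref{quant} applies with $m=2$, and the last two paragraphs of the proof of Theorem~\ref{lower} give the lower bound in (c).

For the upper bound, $k$ steps of the arithmetic-geometric mean iteration give $\mathsf K/\pi$ and $\mathsf E/\pi$ with error $\exp(-c''2^k)$ for large $k$, uniformly on the interval \citep[Chapter 1]{borwein1987}. Each step costs $O(1)$ operations. By (a), a fixed number of further operations gives $q(\bm{y})$, and these increase the error by a bounded factor. \qed

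\end{document}
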